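# On the Sharp Dimension Dependence of Oracle Complexity for Losses Smooth in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient of a loss function is $\ell$ times differentiable in $d$-dimensional data, empirical risk minimization (ERM) can require far fewer oracle calls than the number $n$ of training samples. For strongly convex losses with $p$ parameters and accuracy $\varepsilon$, Lee, Lu, and Makur obtained the bound $O(2^{d^2}(p/\varepsilon)^{d/(2\ell)}\log(p/\varepsilon))$, whose prefactor confines it to $d=O(\log^\gamma n)$ with $\gamma<1/2$. In this paper, we determine the correct prefactor and the correct range of $d$. For $\ell$ proportional to $d$ and $p/\varepsilon$ polynomial in $n$, we replace $2^{d^2}$ by $3^{-d}$ for all $d$ up to a constant multiple of $\log n$. We show that the optimal deterministic prefactor is $(\pi+o(1))^{-d}$ when $\log\log n\ll d\ll\log n$, and we find the randomized analog. Once $d\ge0.73\log n$, every algorithm needs $n^{1-o(1)}$ calls. More generally, for every $d$, $\ell$, and data support, we characterize the randomized oracle complexity up to factors polynomial in $d$, the condition number, and logarithms.

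## I. Introduction

First-order methods for ERM are commonly compared by their *oracle complexity* [1], the number of gradient evaluations they need to reach a given accuracy. For an objective $F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta)$ with $x^{(i)}\in[0,1]^d$ and $\theta\in\mathbb R^p$, one step of gradient descent (GD) already costs $n$ evaluations.

Jadbabaie, Makur, and Shah [2] observed that this cost can be avoided if $\nabla_\theta f$ is Hölder smooth of order $\ell$ in the data. Their method, LPI-GD, needs $n^{o(1)}(p/\varepsilon)^{d/(2\ell)}$ calls for strongly convex losses when $d=O(\log\log n)$. Lee, Lu, and Makur [3] took up the conjecture that $d$ may be polylogarithmic in $n$. Their main theorem gives the same rate for piecewise polynomial interpolation (PPI-GD) when $\ell\ge d$ and $d=O(\log^\gamma n)$ with $\gamma<1/2$. The restriction comes from a prefactor $2^{d^2}$, and no lower bound is given.

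In this paper, we ask how the oracle complexity actually depends on $d$. We find that the optimal prefactor decays exponentially in $d$, and that the conjecture holds up to the first power of $\log n$ and no further. Our upper bounds come from *width-based thinning gradient descent* (WT-GD), which compresses the training set before making any oracle call.

### A. Main Contributions

1. For all $\ell\ge d$, we prove explicit upper and lower bounds on the deterministic and randomized oracle complexities (Theorem 5). They identify the optimal exponential prefactor.
2. We extend the rate of [3] to $d\le a\log n$ for a constant $a>0$, and we show that no algorithm extends it to $d\ge0.73\log n$ (Corollary 6 and Table I).
3. For arbitrary $d$, $\ell$, and data support, we show that a single sequence of widths governs the oracle complexity (Theorem 7). Our lower bounds allow adaptive queries anywhere in the cube.
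4. We bound these widths with the sharp constant $\pi$, uniformly over all data distributions and without periodicity (Theorem 2). This is our main technical step.

**Table I.** Oracle complexity for strongly convex losses in the regime of Corollary 6.

| Algorithm | Range of $d$ | Oracle complexity |
|---|---|---|
| LPI-GD [2] | $O(\log\log n)$ | $O(e^{2\sqrt{\log n}}(p/\varepsilon)^{d/(2\ell)}\log n)$ |
| PPI-GD [3] | $O(\log^\gamma n)$, $\gamma<1/2$ | $O(2^{d^2}(p/\varepsilon)^{d/(2\ell)}\log n)$ |
| **WT-GD, deterministic** | $d\le a\log n$ | $O(3^{-d}(p/\varepsilon)^{d/(2\ell)}\log n)$ |
| **WT-GD, randomized** | $d\le a\log n$ | $O((9^{-\ell}p/\varepsilon)^{d/(2\ell+d)}\log n)$ |
| **Deterministic optimum** | $\log\log n\ll d\ll\log n$ | $e^{o(d)}\pi^{-d}(p/\varepsilon)^{d/(2\ell)}$ |
| **Randomized optimum** | $\log\log n\ll d\ll\log n$ | $e^{o(d)}(\pi^{-2\ell}p/\varepsilon)^{d/(2\ell+d)}$ |
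| **Any algorithm** | $0.73\log n\le d\le n^{O(1)}$ | $\Omega(n/\log^4n)$ |

### B. Related Literature

The closest works are [2], [3], and the accelerated versions of LPI-GD in [4]. For fixed $d$ and $\ell$, the exponents of $p/\varepsilon$ in Table I correspond to Bakhvalov's deterministic and randomized integration rates [5]. Our contribution is the dependence on $d$ and $\ell$.

Hinrichs, Novak, Ullrich, and Woźniakowski [6] give dimension-explicit bounds for integration against Lebesgue measure, and Krieg [7] treats uniform recovery. For large $\ell\ge d$ and small error $\delta$, the bounds in [6] place the number of nodes per axis between about $\delta^{-1/\ell}/(6e\ell)$ and $0.27\,\delta^{-1/\ell}$. Since $0.27<1/\pi$, Lebesgue measure is exponentially easier than the worst training set. The constant $\pi$ appears in Kolmogorov's univariate $L^2$ widths [8], and sharp constants for periodic Sobolev spaces are studied in [9]. Novak [10] related quadrature to widths in the uniform norm. More recently, [11] constructs optimal positive quadrature in reproducing kernel Hilbert spaces, and [12] studies discrepancy for the worst measure.

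Several of our tools have precedents. Measure compression was applied to GD in [13], and low-rank structure controls the thinning error in [14]. Our thinning steps are variants of iterated rounding [15] and its randomized versions [16], [17]. Our approximation operator combines the Krylov–Lanczos correction of Fourier series (see [18] for multivariate versions) with a Smolyak-type truncation. The lower bounds use Warren's sign-counting method [19], Gaussian priors and Smolyak–Bakhvalov duality [20], and Maurey's empirical method [21].

### C. Outline

Section II sets up the model. Section III presents the algorithm, the approximation error bounds, and the oracle complexity results. Sections IV and V contain the proofs, and Section VI lists the questions that remain.

## II. Formal Model and Setup

### A. Notation

Let $[n]=\{1,\dots,n\}$, $\mathcal X=[0,1]^d$, and $u_+=\max\{u,0\}$. For a multi-index $s\in\mathbb Z_{\ge0}^d$, write $|s|=\sum_js_j$, and let $G^{(s)}$ be the corresponding partial derivative. The Euclidean, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The *rank* of a vector-valued map is the dimension of the span of its values. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

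### B. Problem Statement

Fix a nonempty set $\mathcal S\subseteq\mathcal X$. A training set is a list $x^{(1)},\dots,x^{(n)}\in\mathcal S$, with repetitions allowed. An algorithm knows the training set and the constants below. It learns about the loss $f:\mathcal X\times\mathbb R^p\to\mathbb R$ through oracle calls, each of which returns $\nabla_\theta f(x;\theta)$ at an adaptively chosen $(x,\theta)\in\mathcal X\times\mathbb R^p$. It *succeeds* if its output $\theta$ satisfies $F(\theta)-F(\theta^*)\le\varepsilon$, where $\theta^*$ minimizes $F$.

Let $\Gamma_{\rm det}(\mathcal S)$ be the least number of calls with which a deterministic algorithm succeeds for every training set and admissible loss. Define $\Gamma_{\rm ran}(\mathcal S)$ likewise for randomized algorithms with success probability at least $2/3$. We omit the argument $\mathcal S$ when $\mathcal S=\mathcal X$.

### C. Assumptions

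A loss is *admissible* if it satisfies the assumptions of [3], with positive constants $\mu\le L_l$, $L_h$, $c$ and an integer $\ell\ge1$.

1. For each $x$, the gradient $\nabla_\theta f(x;\cdot)$ is $L_l$-Lipschitz.
2. For each $\theta$, every coordinate $g$ of $\nabla_\theta f(\cdot;\theta)$ is $\ell$ times differentiable, and $|g^{(s)}(x)-g^{(s)}(y)|\le L_h\|x-y\|_1$ whenever $|s|=\ell-1$.
3. For each $x$, the function $f(x;\cdot)$ is $\mu$-strongly convex.
4. The given initial point satisfies $\|\theta^{(0)}-\theta^*\|_\infty\le c$.

Our lower bounds also require $\varepsilon\le c^2\mu p/1800$, which we assume throughout. Put
$$\kappa=\frac{L_l}{\mu},\qquad R=L_h\sqrt{\frac p{\mu\varepsilon}},\qquad\lambda=\frac\ell d,\qquad N_0=\binom{d+\ell-1}{d}.$$
Here $N_0$ is the dimension of the space of polynomials of total degree less than $\ell$. The lower-order factors in our bounds are
$$T=\Big\lceil\sqrt\kappa\,\log\Big((1+\kappa)\big(1+c\sqrt{2L_lp/\varepsilon}\big)^2\Big)\Big\rceil,\qquad\Lambda=d\log D,\quad\text{where } D=\big\lceil100\,\ell n e^{2d}(1+R)\big\rceil^2 .$$
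Thus $13\le\Lambda=O(d^2+d\log(\ell n(1+R)))$.

## III. Main Results and Discussion

### A. Algorithm

Let $\mathcal B$ be the class of all $C^{\ell-1}$ maps $G$ from $\mathcal X$ to a Euclidean space of any finite dimension such that
$$\|G^{(s)}(x)-G^{(s)}(y)\|\le\|x-y\|_1\qquad\text{whenever }|s|=\ell-1.$$
A smooth map lies in $\mathcal B$ exactly when $\|G^{(s)}(x)\|\le1$ for all $x$ and all $|s|=\ell$. Assumption 2 gives $\nabla_\theta f(\cdot;\theta)/(L_h\sqrt p)\in\mathcal B$.

For a finitely supported probability measure $\nu$, define the principal component residual and the associated *width* by
$$\rho_k(G,\nu)=\min_{\dim V\le k}\Big(\int\operatorname{dist}(G(x),V)^2\,d\nu(x)\Big)^{1/2},\qquad\tau_k(\mathcal S)=\sup_{G\in\mathcal B,\ \operatorname{supp}\nu\subseteq\mathcal S}\rho_k(G,\nu),$$
where $V$ ranges over linear subspaces. The best subspace depends on $G$, which is unknown. The next lemma provides one projection that serves every $G$.

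**Lemma 1.** *Let $w$ be a probability vector on $[n]$ with $m$ positive entries, and let $\mathcal I$ index the $\lceil m/2\rceil$ smallest of them. For $G\in\mathcal B$, let $A_G$ be the matrix with rows $w_iG(x^{(i)})^{\mathsf T}$, $i\in\mathcal I$. If $k\ge1$ and $\tau_k(\mathcal S)<\infty$, there is an orthogonal projection $\Pi$ on $\mathbb R^{\mathcal I}$ such that $\dim\ker\Pi\le2k$, $\Pi w_{\mathcal I}=0$, and*
$$\|\Pi A_G\|_F\le2\tau_k(\mathcal S)/\sqrt m\qquad\text{for all }G\in\mathcal B.$$

WT-GD repeatedly perturbs the weights within the range of $\Pi$ until few remain positive.

**Algorithm 1 (WT-GD).** *Input:* the training set and an integer $k\ge1$ with $\tau_k(\mathcal S)<\infty$.

1. Set $w\leftarrow(1/n,\dots,1/n)$.
2. While $w$ has $m>16k$ positive entries, choose $\mathcal I$ and $\chi\in\mathbb R^{\mathcal I}$ as follows, and set $w_j\leftarrow(1+\chi_j)w_j$ for $j\in\mathcal I$.
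   - *Deterministic version.* Let $k'\in\{k,2k,4k,\dots\}$ satisfy $16k'<m\le32k'$, and apply Lemma 1 with $k'$. Let $\chi$ be a vertex of the symmetric polytope $[-1,1]^{\mathcal I}\cap\operatorname{range}\Pi$ with at least as many entries $-1$ as $+1$.
   - *Randomized version.* Apply Lemma 1 with $k$. Draw $i$ uniformly from $\{i:\Pi_{ii}\ge1/2\}$, and let $\chi=\pm\Pi e_i/\Pi_{ii}$ with an independent fair sign.
3. Run $T$ steps of Nesterov's accelerated method from $\theta^{(0)}$ on $F_w=\sum_iw_if(x^{(i)};\cdot)$, and return $\theta^{(T)}$.

Only Step 3 uses the oracle, and it makes at most $T\min\{n,16k\}$ calls. All of them are at training points.

### B. Approximation Error Bounds

For $M>0$, define
$$\Phi(M)=37d^2M^d\exp\big(14d(\lambda/M)^{1/4}\big).$$

**Theorem 2 (Width bounds).**

*(a) For $k<N_0$, we have $\tau_k=\infty$. If $\mathcal S$ is covered by $q$ balls of $\|\cdot\|_1$-radius $r$ centered in $\mathcal X$, then $\tau_{qN_0}(\mathcal S)\le r^\ell/\ell!$.*

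*(b) If $M>0$ and $k\le(M-1)_+^d/2$, then $\tau_k\ge(\pi M)^{-\ell}/\sqrt2$.*

*(c) If $\ell\ge d$, $M\ge\lambda$, and $k\ge\Phi(M)$, then $\tau_k\le(\pi M)^{-\ell}$.*

When $d$ and $M/\lambda$ are large, parts (b) and (c) say that error $(\pi M)^{-\ell}$ requires $(1+o(1))M$ degrees of freedom per axis.

Tensorizing a univariate estimate in the uniform norm loses a Lebesgue constant on every axis. We avoid this loss in (c) by bounding the nuclear norm of the matrix $G[\nu]$ with rows $\sqrt{\nu(x)}\,G(x)^{\mathsf T}$, $x\in\operatorname{supp}\nu$. This norm can be controlled through Parseval's identity for every $\nu$.

To handle non-periodic maps, for integers $K,h\ge1$ define continuous real functions on $[0,1]$ by
$$b_{K,0}(x)=x-\frac12+\sum_{1\le\xi<K}\frac{\sin2\pi\xi x}{\pi\xi},\qquad b_{K,h}(x)=-\sum_{|\xi|\ge K}\frac{e^{2\pi\mathrm i\xi x}}{(2\pi\mathrm i\xi)^{h+1}}.$$
Let $\mathrm F_K$ be the Fourier projection onto the frequencies $|\xi|<K$, and let $\mathrm J u=u(1)-u(0)$. Set
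$$\mathrm A_{K,0}u=\mathrm F_Ku+(\mathrm Ju)\,b_{K,0},\qquad\mathrm A_{K,h}u=(\mathrm Ju^{(h)})\,b_{K,h},\qquad\mathrm P_K=\sum_{\mathbf h\in\mathbb Z_{\ge0}^d,\ |\mathbf h|<\ell}\ \bigotimes_{j=1}^d\mathrm A_{K,h_j}.$$
These operators act coordinatewise on vector-valued maps.

**Proposition 3.** *Let $E(y)=\exp(dy+2\sqrt{d\ell y})$, and let $G\in\mathcal B$ be a polynomial map. Then $\mathrm P_KG$ has rank at most $(2K)^dE(1/(2K))$ and converges pointwise to $G$ as $K\to\infty$. Moreover, for all $K<K'$ and all $\nu$,*
$$\big\|(\mathrm P_{K'}G-\mathrm P_KG)[\nu]\big\|_*\le d\,(2\pi K)^{-\ell}(2K')^{d/2}E\big(4/\sqrt{2K'}\big).$$

The widths in turn control the error made by thinning.

**Proposition 4.** *Step 2 of Algorithm 1 terminates almost surely with a probability vector $w$. For $G\in\mathcal B$, let $\Delta(G)=\sum_i(w_i-1/n)G(x^{(i)})$. The deterministic and randomized versions satisfy, respectively,*
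$$\|\Delta(G)\|\le8\sum_{j\ge0:\,2^jk\le n}\tau_{2^jk}(\mathcal S),\qquad\mathbb E\|\Delta(G)\|^2\le\frac{8\,\tau_k(\mathcal S)^2}k.$$

### C. Oracle Complexity

We now state our main result. Define
$$M_{\rm det}=R^{1/\ell}/\pi,\qquad M_{\rm ran}=(R/\pi^\ell)^{2/(2\ell+d)}.$$

**Theorem 5 (Oracle complexity with sharp prefactor).** *Let $\ell\ge d\ge1$. For $\bullet\in\{\mathrm{det},\mathrm{ran}\}$,*
$$\frac{\min\{n,\ N_0+(M_\bullet-1)_+^d\}}{C\Lambda^2}\ \le\ \Gamma_\bullet\ \le\ CT\min\big\{n,\ \sqrt\kappa\,\Phi(\max\{\lambda,M_\bullet\})\big\}.$$
*WT-GD attains the upper bounds.*

No relation between $d$ and $n$ is assumed. The term $\Phi(\lambda)=(O(\ell/d))^d$ is the counterpart of the $(\ell+1)^d$ grid points that PPI-GD needs in a single patch. Since $N_0\ge(\ell/d)^d$, a term of this kind is unavoidable.

Next, we specialize to the regime in which the rate of [3] is sublinear in $n$.

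**Corollary 6.** *Fix $\mu,L_l,L_h,c$, $\lambda\ge1$, and $0<\beta<2\lambda$. Let $\ell=\lambda d$ and $p/\varepsilon=\Theta(n^\beta)$, and let $n\to\infty$.*

*(a) There is $a=a(\beta,\lambda)>0$ such that, uniformly for $d\le a\log n$,*
$$\Gamma_{\rm det}=O\big(3^{-d}(p/\varepsilon)^{d/(2\ell)}\log n\big),\qquad\Gamma_{\rm ran}=O\big((9^{-\ell}p/\varepsilon)^{d/(2\ell+d)}\log n\big).$$

*(b) If $d/\log\log n\to\infty$ and $d/\log n\to0$, then*
$$\Gamma_{\rm det}=e^{o(d)}\pi^{-d}(p/\varepsilon)^{d/(2\ell)},\qquad\Gamma_{\rm ran}=e^{o(d)}(\pi^{-2\ell}p/\varepsilon)^{d/(2\ell+d)}.$$

*(c) If $0.73\log n\le d\le n^{O(1)}$, then $\Gamma_{\rm det}\ge\Gamma_{\rm ran}=\Omega(n/\log^4n)$.*

At $d=\lfloor a\log n\rfloor$, part (a) improves on $(p/\varepsilon)^{d/(2\ell)}$ by a power of $n$, even deterministically. Part (c) says that plain GD is optimal up to logarithms in higher dimensions. This does not conflict with dimension-free bounds for stochastic GD, which need a variance bound that Assumptions 1–4 do not supply.

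We derive Theorem 5 from Theorem 2 and an analysis that holds for all $d$, $\ell$, and $\mathcal S$. For $r>0$, let
$$k_{\rm det}(r)=\min\{k\ge1:r\,\tau_k(\mathcal S)\le1\},\qquad k_{\rm ran}(r)=\min\{k\ge1:r\,\tau_k(\mathcal S)\le\sqrt k\}.$$
Both are finite by Theorem 2(a).

**Theorem 7 (Oracle complexity in every dimension).** *For all $d,\ell\ge1$ and all $\mathcal S$,*
$$\frac{\min\{n,k_{\rm ran}(R)\}}{C\Lambda^2}\le\Gamma_{\rm ran}(\mathcal S)\le C\kappa T\min\{n,k_{\rm ran}(R)\},$$
$$\frac{\min\{n,k_{\rm det}(R/(600\sqrt\Lambda))\}}{C\Lambda}\le\Gamma_{\rm det}(\mathcal S)\le CT\min\{n,k_{\rm det}(12\sqrt\kappa R\log_2(2n))\}.$$
*WT-GD attains the upper bounds, and needs Assumption 2 only at $\theta=\theta^*$.*

None of the losses in Theorem 7 is exponential in $d$. The theorem also covers $\ell<d$, discrete labels, and data on low-dimensional sets.

Both lower bounds rest on a training set whose mean cannot be approximated from few values or derivatives, wherever they are taken.

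**Proposition 8.** *Let $r\ge1$ and $m$ be integers with $73r\Lambda\le m\le n$. Suppose that $t\ge1/R$ and $\tau_{2m}(\mathcal S)>2t$. Then there are a polynomial map $G\in\mathcal B$, of degree at most $D$ in each variable, and a training set in $\mathcal S$ such that $\bar G=\frac1n\sum_iG(x^{(i)})$ satisfies*
$$\Big\|\bar G-\sum_{j=1}^ra_jG^{(s_j)}(y_j)\Big\|\ge\frac t{16\sqrt m}\tag{1}$$
*for all $a_j\in\mathbb R$, $y_j\in\mathcal X$, and multi-indices $s_j$ with $|s_j|\le\ell$.*

## IV. Proofs of Approximation Error Bounds

We first record three standard facts.

*Singular values.* We have $\rho_k(G,\nu)^2=\sum_{j>k}\sigma_j^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $G[\nu]$. Since $\sum_{j>k}\sigma_j^2\le\sigma_{k+1}\sum_j\sigma_j$,
$$\rho_k(G,\nu)\le\|G[\nu]\|_*/\sqrt k.\tag{2}$$
Also, $\rho_k$ is 1-Lipschitz in $G$ for the uniform norm, and $\rho_{k+r}(G,\nu)\le\rho_k(G-H,\nu)$ if $H$ has rank at most $r$ on $\operatorname{supp}\nu$.

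*Taylor's theorem.* A map $G\in\mathcal B$ differs at $x$ from its Taylor polynomial of degree $\ell-1$ about $y$ by at most $\|x-y\|_1^\ell/\ell!$.

*Bernstein polynomials.* For an integer $Q\ge\ell$, let $\mathrm B_QG(x)=\mathbb E\,G(Y/Q)$, where the $Y_j\sim\mathrm{Bin}(Q,x_j)$ are independent. This map has degree at most $Q$ in each variable. Each of its derivatives of order $\ell$ is a convex combination of $\ell$th differences of $G$ with step $1/Q$, multiplied by a factor of at most $Q^\ell$. For $G\in\mathcal B$ these differences have norm at most $Q^{-\ell}$, so $\mathrm B_QG\in\mathcal B$. If $G$ is $A$-Lipschitz for $\|\cdot\|_1$, the binomial variance gives
$$\sup_x\|\mathrm B_QG(x)-G(x)\|\le Ad/(2\sqrt Q).\tag{3}$$

We begin with the two results on thinning, and abbreviate $\tau_k(\mathcal S)$ to $\tau_k$ in their proofs.

**Proof of Lemma 1.** Every entry of $w_{\mathcal I}$ is at most $2/m$, so $\|w_{\mathcal I}\|^2\le2/m$. The set $\{A_GA_G^{\mathsf T}:G\in\mathcal B\}$ is convex, because $(\sqrt\alpha\,G_1,\sqrt{1-\alpha}\,G_2)\in\mathcal B$ whenever $G_1,G_2\in\mathcal B$ and $\alpha\in[0,1]$. The set
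$$\mathcal Y=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}(I-Y)\le k\}$$
is convex and compact.

For a given $G$, let $Y$ project away from the top $k$ left singular vectors of $A_G$. With $\nu$ proportional to $\sum_{i\in\mathcal I}w_i^2\delta_{x^{(i)}}$,
$$\operatorname{tr}(YA_GA_G^{\mathsf T})=\|w_{\mathcal I}\|^2\rho_k(G,\nu)^2\le2\tau_k^2/m.$$
The minimax theorem holds for a bilinear function on two convex sets, one of which is compact [22]. Hence a single $Y\in\mathcal Y$ satisfies this bound for every $G$.

Fewer than $2k$ eigenvalues of $Y$ are below $1/2$. Let $\Pi$ project onto the orthogonal complement of their eigenvectors and $w_{\mathcal I}$. Then $\dim\ker\Pi\le2k$ and $\Pi\preceq2Y$, so $\|\Pi A_G\|_F^2\le4\tau_k^2/m$. ∎

**Proof of Proposition 4.** In both versions $\chi\in\operatorname{range}\Pi$. Hence an update preserves $\sum_iw_i$ and changes $\sum_iw_iG(x^{(i)})$ by $(\Pi A_G)^{\mathsf T}\chi$. We also have $\chi\in[-1,1]^{\mathcal I}$, so the weights stay nonnegative. In the randomized version this holds because $\Pi_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le\Pi_{ii}^2$ for $j\ne i$.

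*Deterministic version.* A vertex has at least $\operatorname{rank}\Pi\ge m/2-2k'\ge3m/8$ entries equal to $\pm1$. Each step therefore removes at least $3m/16$ points. Since $(13/16)^4<1/2$, each value of $k'$ is used at most four times. Each use contributes an error of at most $\|\Pi A_G\|_F\|\chi\|\le2\tau_{k'}$, which proves the first bound.

*Randomized version.* Since $\sum_i(1-\Pi_{ii})\le2k$, at least $m/2-4k\ge m/4$ indices have $\Pi_{ii}\ge1/2$. Given the past, the increment has mean zero, and its second moment is at most
$$\frac4m\cdot4\,\|\Pi A_G\|_F^2\le\frac{64\tau_k^2}{m^2}.$$
Point $i$ is removed with probability $1/2$, so the expected number of steps taken at each value of $m$ is at most two. Martingale increments are orthogonal, and therefore
$$\mathbb E\|\Delta(G)\|^2\le128\,\tau_k^2\sum_{m>16k}m^{-2}\le8\tau_k^2/k.\qquad∎$$

Next, we analyze the operator $\mathrm P_K$.

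**Proof of Proposition 3.** *Step 1: Univariate estimates.* For all $h\ge0$,
$$\sup_x|b_{K,h}(x)|\le2(2\pi K)^{-h}.\tag{4}$$
For $h=0$ this follows from the classical bound $|\sum_{\xi=1}^{K-1}\sin(\xi z)/\xi|\le1+\pi$. For $h\ge1$ it follows from $\sum_{\xi\ge K}\xi^{-h-1}\le2K^{-h}$.

For every $h\ge0$, the Fourier coefficients of $b_{K,h}$ equal $-(2\pi\mathrm i\xi)^{-h-1}$ for $|\xi|\ge K$ and vanish otherwise. Integration by parts gives $\hat u(\xi)=(\widehat{u'}(\xi)-\mathrm Ju)/(2\pi\mathrm i\xi)$ for $\xi\neq0$. Iterating, for a polynomial $u$ and $r\ge1$ we obtain
$$u(x)-\sum_{h<r}\mathrm A_{K,h}u(x)=\sum_{|\xi|\ge K}\frac{\widehat{u^{(r)}}(\xi)}{(2\pi\mathrm i\xi)^r}\,e^{2\pi\mathrm i\xi x}.\tag{5}$$
The series converges absolutely, so both sides are continuous and (5) holds on all of $[0,1]$.

By (5) with $r=1$, we have $\mathrm A_{K,0}u\to u$ uniformly. By (4), $\mathrm A_{K,h}u\to0$ for $h\ge1$. Expanding $G$ in monomials shows that $\mathrm P_KG\to G$.

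*Step 2: Counting terms.* Call $(\mathcal J,\mathbf h)$ a *pair* if $\mathcal J\subseteq[d]$, $\mathbf h\in\mathbb Z_{\ge0}^{\mathcal J}$, and $|\mathbf h|<\ell$. For $y>0$ and $z=\sqrt{dy/\ell}$,
$$\sum_{\text{pairs}}y^{|\mathcal J|}\overset{(a)}\le\sum_{\mathcal J\subseteq[d]}y^{|\mathcal J|}\sum_{\mathbf h\in\mathbb Z_{\ge0}^{\mathcal J}}(1+z)^{\ell-|\mathbf h|}=(1+z)^\ell\big(1+y+y/z\big)^d\overset{(b)}\le E(y),\tag{6}$$
where (a) holds because $(1+z)^{\ell-|\mathbf h|}\ge1$ for every pair, and (b) uses $1+v\le e^v$.

Split each $\mathrm A_{K,0}$ in $\mathrm P_K$ into its two summands. The resulting terms are indexed by pairs, with $\mathcal J$ the set of axes on which $\mathrm J$ acts. Applied to $G$, each term has rank at most $(2K)^{d-|\mathcal J|}$. The rank bound now follows from (6).

*Step 3: Increments.* Telescoping over the axes gives
$$\mathrm P_{K'}-\mathrm P_K=\sum_{i=1}^d\sum_{|\mathbf h|<\ell}\Big(\bigotimes_{j<i}\mathrm A_{K',h_j}\Big)\otimes(\mathrm A_{K',h_i}-\mathrm A_{K,h_i})\otimes\Big(\bigotimes_{j>i}\mathrm A_{K,h_j}\Big).$$
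Fix $i$ and $(h_j)_{j\ne i}$, and put $r=\ell-\sum_{j\ne i}h_j\ge1$. By (5), the sum over $h_i<r$ acts on axis $i$ by differentiating $r$ times and then applying a Fourier multiplier. This multiplier is supported on $K\le|\xi|<K'$ and is bounded by $(2\pi K)^{-r}$.

Split the operators on the other axes as in Step 2. Then $\mathrm P_{K'}G-\mathrm P_KG$ is a sum, over $i$ and over pairs with $i\notin\mathcal J$, of maps
$$U(x)=\prod_{j\in\mathcal J}b_{K_j,h_j}(x_j)\cdot H\big((x_j)_{j\notin\mathcal J}\big),\qquad K_j\in\{K,K'\}.$$
Here $H$ is a real trigonometric polynomial map with frequencies below $K'$ on each axis. It is obtained by applying the multiplier and the Fourier projections to a signed sum of $2^{|\mathcal J|}$ restrictions of one derivative $G^{(s)}$ to faces of the cube. The order of this derivative is $|\mathbf h|+r=\ell$. Parseval's identity therefore bounds the Lebesgue $L^2$ norm of $H$ by $2^{|\mathcal J|}(2\pi K)^{-r}$.

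Write $H=\sum_\alpha\phi_\alpha v_\alpha$, where the $v_\alpha$ are vectors and the $\phi_\alpha$ are the tensor products of $1$, $\sqrt2\cos2\pi\xi x$, and $\sqrt2\sin2\pi\xi x$ for $1\le\xi<K'$. This basis is orthonormal, and $\sum_\alpha\phi_\alpha^2=(2K'-1)^{d-|\mathcal J|}$ at every point.

Thus $U[\nu]=XV$, where $V$ has rows $v_\alpha^{\mathsf T}$ and $X$ has entries $\sqrt{\nu(x)}\,\phi_\alpha(x)\prod_{j\in\mathcal J}b_{K_j,h_j}(x_j)$. By (4),
$$\begin{aligned}\|U[\nu]\|_*\le\|X\|_F\|V\|_F&\le2^{|\mathcal J|}(2\pi K)^{-|\mathbf h|}(2K')^{(d-|\mathcal J|)/2}\cdot2^{|\mathcal J|}(2\pi K)^{-r}\\&=(2\pi K)^{-\ell}(2K')^{d/2}\big(4/\sqrt{2K'}\big)^{|\mathcal J|}.\end{aligned}$$
Summing over $i$ and over pairs with (6) completes the proof. ∎

Finally, we prove the width bounds.

**Proof of Theorem 2.** (a) Every multiple of the vector of all monomials of degree less than $\ell$ lies in $\mathcal B$. This vector has rank $N_0$ on a suitable finite set, so $\tau_k=\infty$ for $k<N_0$. For the second claim, assign each point of $\mathcal S$ to a ball containing it and use the Taylor polynomial about that ball's center. The resulting map has rank at most $qN_0$ and error at most $r^\ell/\ell!$.

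(b) Let $q=2\lfloor M/2\rfloor+1\ge(M-1)_+$. Identifying $\mathbb C$ with $\mathbb R^2$, the map
$$G(x)=(\pi M)^{-\ell}q^{-d/2}\big(e^{2\pi\mathrm i\,\xi\cdot x}\big)_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty\le M/2}$$
lies in $\mathcal B$. Its values on the grid $\{0,1/q,\dots,(q-1)/q\}^d$ are orthogonal and have norm $(\pi M)^{-\ell}$. For $\nu$ uniform on this grid, $\rho_k(G,\nu)^2=(\pi M)^{-2\ell}(1-k/q^d)\ge(\pi M)^{-2\ell}/2$.

(c) By (3), it suffices to bound $\rho_k(G,\nu)$ for polynomial $G\in\mathcal B$. Let $m$ be the least even integer with $m\ge M\exp(9M^{-1/4})$. Since $M\ge1$, we have $m\le M\exp(11M^{-1/4})$.

Set $K_0=m/2$ and $K_{j+1}=\lceil(1+1/d)K_j\rceil$. Using $d\le\ell$,
$$(K_{j+1}/K_j)^{d/2}\le e^{1/2+d/m}\le e^{1/2}\exp(\ell m^{-1/4}),\qquad E(4/\sqrt m)\le\exp(8\ell m^{-1/4}).$$
Therefore
$$\begin{aligned}\|(G-\mathrm P_{K_0}G)[\nu]\|_*&\overset{(i)}\le d\,e^{1/2}\exp(9\ell m^{-1/4})\sum_{j\ge0}(2\pi K_j)^{-\ell}(2K_j)^{d/2}\\&\overset{(ii)}\le6d\exp(9\ell m^{-1/4})(\pi m)^{-\ell}m^{d/2}\\&\overset{(iii)}\le6d\,m^{d/2}(\pi M)^{-\ell}.\end{aligned}$$
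Here (i) follows by telescoping and Proposition 3. Step (ii) holds because consecutive terms decrease by a factor of at least $(1+1/d)^{d/2}\ge\sqrt2$. Step (iii) holds by the choice of $m$.

By (2), $\rho_k(G,\nu)\le(\pi M)^{-\ell}$ as soon as $k\ge36d^2m^d+\operatorname{rank}\mathrm P_{K_0}G$. By Proposition 3 and $1\le\lambda\le M$, this threshold is at most
$$37d^2m^dE(1/m)\le37d^2M^d\exp\big(11dM^{-1/4}+3d\sqrt{\lambda/M}\big)\le\Phi(M).\qquad∎$$

## V. Proofs of Oracle Complexity

We use Warren's theorem [19] in the following form [23]. A family of $S$ real polynomials of degree at most $Q$ in $P\le S$ variables takes at most $(8eQS/P)^P$ sign patterns in $\{-,0,+\}^S$.

**Proof of Proposition 8.** *Step 1: Independent values.* We construct a polynomial map $G\in\mathcal B$ of degree at most $D$ in each variable, and points $z_0,\dots,z_m\in\mathcal S$, such that
$$\|G(z_i)\|\le Dt\quad(0\le i\le m),\qquad\operatorname{dist}\big(G(z_i),\operatorname{span}\{G(z_j):j<i\}\big)\ge t\quad(i\in[m]).\tag{7}$$

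Suppose first that the polynomials of degree less than $\ell$, restricted to $\mathcal S$, span a space of dimension greater than $m$. Then there are points $z_0,\dots,z_m\in\mathcal S$ and such polynomials $\psi_0,\dots,\psi_m$ with $\psi_i(z_j)=\mathbf 1\{i=j\}$. Take $G=t(\psi_0,\dots,\psi_m)$.

Otherwise, choose $G_0\in\mathcal B$ and $\nu$ supported in $\mathcal S$ with $\rho_{2m}(G_0,\nu)>2t$. The Taylor polynomial of $G_0$ of degree $\ell-1$ about the origin has rank at most $m$ on $\mathcal S$. Subtracting it gives $G_1\in\mathcal B$ with $\rho_m(G_1,\nu)>2t$. By Taylor's theorem, $G_1$ is bounded by $d^\ell/\ell!\le e^d$ and has Lipschitz constant at most $d^{\ell-1}/(\ell-1)!\le e^d$.

Let $G=\mathrm B_DG_1$. It is bounded by $e^d\le Dt$, and by (3) it is within $de^d/(2\sqrt D)\le t$ of $G_1$. Hence $\rho_m(G,\nu)>t$. So for every subspace of dimension at most $m$, some value of $G$ on $\mathcal S$ is farther than $t$ from it. Choosing the $z_i$ successively gives (7).

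*Step 2: A family of training sets.* For $\sigma\in\{0,1\}^m$, take $\lfloor n/m\rfloor$ copies of each $z_i$ with $\sigma_i=1$, and fill the rest of the training set with $z_0$. The mean of $G$ is then
$$\bar G_\sigma=G(z_0)+b\sum_{i=1}^m\sigma_iu_i,\qquad u_i=G(z_i)-G(z_0),\qquad b=\frac{\lfloor n/m\rfloor}n\ge\frac1{2m}.$$
Let $q_1,\dots,q_m$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_m$. Define the affine map $\varphi$ by $\varphi(v)_i=\langle v-G(z_0),q_i\rangle/(bt)$ for $i\in[m]$.

By (7), $\varphi(\bar G_\sigma)\in[-2mD,2mD]^m$. Its $i$th coordinate depends only on $\sigma_i,\dots,\sigma_m$, and changes by at least $1$ when $\sigma_i$ is flipped.

Fix any $\alpha\in\mathbb R^m$, and reveal a uniformly random $\sigma$ in the order $\sigma_m,\dots,\sigma_1$. At each step, $|\varphi(\bar G_\sigma)_i-\alpha_i|\ge1/2$ with conditional probability at least $1/2$. The number of such coordinates thus stochastically dominates $\mathrm{Bin}(m,1/2)$. Hoeffding's inequality gives
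$$\mathbb P\big(\|\varphi(\bar G_\sigma)-\alpha\|<\sqrt m/4\big)\le e^{-m/8}.\tag{8}$$

*Step 3: Counting.* Let $\mathcal M$ be the set of all sums $v=\sum_{j=1}^ra_jG^{(s_j)}(y_j)$ allowed in (1), and let $\mathcal Q=[-3mD,3mD]^m$. There are at most $(\ell+1)^{dr}\le D^{dr}$ choices of the multi-indices. For each choice, every $\varphi(v)_i$ is a polynomial of degree at most $dD+1$ in the $r(d+1)$ variables $(a_j,y_j)$.

Consider the polynomials $\varphi(v)_i-h/8$ for $i\in[m]$ and integers $|h|\le24mD$. There are at most $49m^2D$ of them. By Warren's theorem, the total number of sign patterns over all choices of multi-indices is at most
$$D^{dr}\big(8e(dD+1)\cdot49m^2D\big)^{r(d+1)}\le D^{dr}(D^4)^{2dr}=e^{9r\Lambda}<e^{m/8}.$$
Two points of $\varphi(\mathcal M)\cap\mathcal Q$ with the same pattern differ by at most $1/8$ in every coordinate. Hence this set has a $(\sqrt m/8)$-net with fewer than $e^{m/8}$ points.

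By (8) and a union bound, some $\varphi(\bar G_\sigma)$ is at distance at least $\sqrt m/4$ from the net, and so at least $\sqrt m/8$ from $\varphi(\mathcal M)\cap\mathcal Q$. It is also at distance at least $mD$ from the complement of $\mathcal Q$. Since $\varphi$ is $1/(bt)$-Lipschitz,
$$\operatorname{dist}(\bar G_\sigma,\mathcal M)\ge bt\sqrt m/8\ge t/(16\sqrt m).\qquad∎$$

Next, we prove the general characterization.

**Proof of Theorem 7.** We again abbreviate $\tau_k(\mathcal S)$ to $\tau_k$.

*Upper bounds.* The function $F_w$ is $\mu$-strongly convex with $L_l$-Lipschitz gradient. Let $\theta_w$ be its minimizer, and set
$$G^*=\nabla_\theta f(\cdot;\theta^*)/(L_h\sqrt p)\in\mathcal B,\qquad\eta=\sqrt{\varepsilon/(2L_l)}.$$
The map $G^*$ does not depend on $w$. Since $\nabla F(\theta^*)=0$, we have $\nabla F_w(\theta^*)=L_h\sqrt p\,\Delta(G^*)$.

Suppose that $\|\Delta(G^*)\|\le1/(\sqrt{2\kappa}R)$. Strong convexity then gives $\|\theta_w-\theta^*\|\le\|\nabla F_w(\theta^*)\|/\mu\le\eta$. Nesterov's method satisfies [24, Theorem 3.18]
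$$F_w(\theta^{(T)})-F_w(\theta_w)\le\frac{L_l+\mu}2e^{-T/\sqrt\kappa}\|\theta^{(0)}-\theta_w\|^2.$$
Hence $\|\theta^{(T)}-\theta_w\|^2\le(1+\kappa)e^{-T/\sqrt\kappa}(c\sqrt p+\eta)^2\le\eta^2$. It follows that $F(\theta^{(T)})-F(\theta^*)\le\frac{L_l}2(2\eta)^2=\varepsilon$.

By Proposition 4 and Markov's inequality, the deterministic and randomized versions of WT-GD therefore meet their success criteria if, respectively,
$$12\sqrt\kappa R\sum_{j\ge0:\,2^jk\le n}\tau_{2^jk}\le1,\qquad7\sqrt\kappa R\,\tau_k\le\sqrt k.\tag{9}$$
As $\tau_k$ is nonincreasing, the choices $k=k_{\rm det}(12\sqrt\kappa R\log_2(2n))$ and $k=\lceil49\kappa\rceil k_{\rm ran}(R)$ satisfy (9). This proves both upper bounds.

*Reduction to mean estimation.* Translate so that $\theta^{(0)}=0$, and put $\delta=\sqrt2/R$. For a scalar polynomial $g$ with training mean $\bar g$, consider
$$f(x;\theta)=\frac\mu2\|\theta\|^2-L_h\,g(x)\sum_{i=1}^p\theta_i .$$
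Every coordinate of $\theta^*$ equals $L_h\bar g/\mu$. Since $\varepsilon\le c^2\mu p/1800$, this loss is admissible if $g\in\mathcal B$ and $|\bar g|\le30\delta$.

An oracle call reveals exactly one value of $g$. A successful output $\theta$ yields the estimate $\frac\mu{pL_h}\sum_i\theta_i$, which is within $\delta$ of $\bar g$. The constants $g=\pm2\delta$ show that at least one call is needed.

*Randomized lower bound.* Let $N=\Gamma_{\rm ran}(\mathcal S)$, $m=\lceil73N\Lambda\rceil$, and $t=960\,\delta\sqrt{m\Lambda}$. We claim that $m>n$ or $\tau_{2m}\le2t$. The first alternative gives $n\le CN\Lambda$. The second gives $R\tau_{2m}\le C\sqrt{m\Lambda}$, and hence $k_{\rm ran}(R)\le CN\Lambda^2$. So the claim implies the lower bound.

Suppose that the claim fails. Take $G$ and the training set from Proposition 8 with $r=N$. For a standard Gaussian vector $(\omega,\zeta)$ with scalar $\zeta$, let
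$$g(x)=\frac{\langle\omega,G(x)-\bar G\rangle}{6\sqrt\Lambda}+10\delta\zeta,\qquad\text{so that}\quad\bar g=10\delta\zeta.$$

We first check admissibility. A polynomial $P$ of degree at most $D$ on $[0,1]$ satisfies the Markov brothers' inequality $\|P'\|_\infty\le2D^2\|P\|_\infty$. Hence the supremum of $|\langle\omega,G^{(s)}\rangle|$ over $\mathcal X$ is at most twice its maximum on the grid of mesh $1/(2dD^2)$.

There are at most $D^{4d}=e^{4\Lambda}$ combinations of a grid point and a multi-index with $|s|=\ell$. Each gives a centered Gaussian variable of variance at most one. All of these are at most $3\sqrt\Lambda$ in absolute value, except with probability $2e^{-\Lambda/2}$, and in that case $g\in\mathcal B$. Since also $\mathbb P(|\zeta|>3)<0.003$, the loss is admissible with probability at least $0.99$. So the algorithm, stopped after $N$ calls, estimates $\bar g$ within $\delta$ with probability at least $0.66$.

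Now fix the algorithm's random bits. Each answer is a linear functional of $(\omega,\zeta)$ that is selected by the earlier answers. By induction on the calls, given the transcript, the component of $(\omega,\zeta)$ orthogonal to these functionals is still standard Gaussian.

Let $y_1,\dots,y_N$ be the queried points, and write $\alpha=\sum_ja_j$ for $a\in\mathbb R^N$. Given the transcript, $\bar g$ is Gaussian with variance
$$\min_{a\in\mathbb R^N}\Big\{100\delta^2(1-\alpha)^2+\frac1{36\Lambda}\Big\|\sum_ja_jG(y_j)-\alpha\bar G\Big\|^2\Big\}\overset{(a)}\ge\min_{\alpha}100\delta^2\big((1-\alpha)^2+\alpha^2\big)=50\delta^2,$$
where (a) applies (1) to the coefficients $a_j/\alpha$ when $\alpha\ne0$. Any estimate is therefore within $\delta$ of $\bar g$ with probability at most $2/\sqrt{100\pi}<0.12$. This contradiction proves the claim.

*Deterministic lower bound.* Let $N=\Gamma_{\rm det}(\mathcal S)$, $m=\lceil146N\Lambda\rceil$, and $t=17\delta\sqrt{m/N}$. Again it suffices to show that $m>n$ or $\tau_{2m}\le2t$. Indeed, $2t\le600\sqrt\Lambda/R$, so the second alternative gives $k_{\rm det}(R/(600\sqrt\Lambda))\le2m$.

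Suppose that neither holds, and apply Proposition 8 with $r=2N$. Let $y_1,\dots,y_N$ be the points queried when $g=0$, and let $V$ be the span of $G(y_1),\dots,G(y_N)$. Define the compact convex set
$$\mathcal C=\operatorname{conv}\{\pm G^{(s)}(y):y\in\mathcal X,\ |s|=\ell\}.$$

We show that $\bar G\in V+\delta\mathcal C$. If not, separation gives $\omega\perp V$ with $\langle\omega,\bar G\rangle>\delta h$, where $h=\max_{v\in\mathcal C}\langle\omega,v\rangle\ge0$. Divide $\omega$ by $\max\{h,\langle\omega,\bar G\rangle/(2\delta)\}$. Then $g=\langle\omega,G\rangle$ lies in $\mathcal B$, vanishes at every $y_j$, and has $\delta<\bar g\le2\delta$. The algorithm receives the same answers for $g$ and $-g$, so it fails on one of them, which is impossible.

Every point of $\mathcal C$ is the mean of a random vector of the form $\pm G^{(s)}(y)$, which has norm at most one. The average of $N$ independent copies has mean squared error at most $1/N$. Hence $\bar G$ is within $\delta/\sqrt N$ of a linear combination of $N$ values and $N$ derivatives of $G$. This contradicts (1), because $t/(16\sqrt m)>\delta/\sqrt N$. ∎

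We now insert the width bounds.

**Proof of Theorem 5.** The definitions give
$$R(\pi M_{\rm det})^{-\ell}=1,\qquad R(\pi M_{\rm ran})^{-\ell}=M_{\rm ran}^{d/2}.\tag{10}$$

For the upper bounds, let $\bar M=\max\{\lambda,M_\bullet\}$ and $k=\lceil24\sqrt\kappa\,\Phi(\bar M)\rceil$. Since $d\le\ell$, we have $\Phi(v^{1/\ell}\bar M)\le v\,\Phi(\bar M)$ for all $v\ge1$. Taking $v=24\sqrt\kappa\,2^j$ and applying Theorem 2(c) gives
$$\tau_{2^jk}\le\frac{(\pi\bar M)^{-\ell}}{24\sqrt\kappa\,2^j}\qquad(j\ge0).$$
By (10) and $k\ge\bar M^d$, the relevant condition in (9) holds. WT-GD then makes at most $T\min\{n,16k\}$ calls.

For the lower bounds, we apply Theorem 7. Theorem 2(a) gives $k_{\rm det},k_{\rm ran}\ge N_0$. If $k\le(M_{\rm ran}-1)_+^d/2$, then Theorem 2(b) and (10) give $R\tau_k\ge(M_{\rm ran}^d/2)^{1/2}>\sqrt k$. Hence $k_{\rm ran}(R)\ge(M_{\rm ran}-1)_+^d/2$, which settles the randomized case.

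In the deterministic case, put $r=R/(600\sqrt\Lambda)$, $u=(1200\sqrt\Lambda)^{1/\ell}$, and $M=M_{\rm det}/u$. Then $r(\pi M)^{-\ell}=2$, and
$$k_{\rm det}(r)\overset{(a)}\ge\frac12\max\{1,M-1\}^d\overset{(b)}\ge\frac{(M_{\rm det}-1)_+^d}{2u^{2d}}\overset{(c)}\ge\frac{(M_{\rm det}-1)_+^d}{C\Lambda}.$$
Here (a) follows from Theorem 2(b) and $k_{\rm det}\ge1$, and (c) uses $d\le\ell$. Step (b) is the inequality $u^2\max\{1,M-1\}\ge uM-1$ for $u\ge1$. It follows from $u^2\ge2u-1$ when $M\le2$, and from $(u-1)(u(M-1)-1)\ge0$ when $M\ge2$. ∎

**Proof of Corollary 6.** We have $R^2=\Theta(p/\varepsilon)$ and $T=O(\log n)$. If $d=O(\log n)$, then $\Lambda=O(\log^2n)$. Moreover,
$$M_{\rm det}^d=\Theta\big(\pi^{-d}(p/\varepsilon)^{d/(2\ell)}\big),\qquad M_{\rm ran}^d=\Theta\big((\pi^{-2\ell}p/\varepsilon)^{d/(2\ell+d)}\big),$$
and in both cases
$$\log M_\bullet\ge\frac{\beta\log n-O(1)}{(2\lambda+1)d}-\log\pi.$$

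(a) Choose $a$ so small that, for large $n$, the condition $d\le a\log n$ implies $\exp(14(\lambda/M_\bullet)^{1/4})\le1.02$. Then $M_\bullet\ge\lambda$ and $\Phi(M_\bullet)\le37d^2(1.02)^dM_\bullet^d$. Replacing $\pi$ by $3$ in either expression for $M_\bullet^d$ multiplies it by at least $(\pi/3)^{2d/3}\ge(1.03)^d$. This absorbs the factor $d^2(1.02)^d$, and Theorem 5 gives the claim.

(b) Here $M_\bullet\to\infty$, so both $\Phi(M_\bullet)$ and $(M_\bullet-1)^d$ equal $e^{o(d)}M_\bullet^d$. The factors $T$ and $\Lambda$ are $e^{o(d)}$, and $M_\bullet^d=o(n)$ because $\beta<2\lambda$. The two sides of Theorem 5 therefore agree up to $e^{o(d)}$.

(c) Let $d'=\lceil0.73\log n\rceil\le d$. An instance in dimension $d'$ embeds in dimension $d$ by padding the data with zeros and letting the loss ignore the new coordinates. Since $\ell\ge d'$ and $0.73\log4>1$, for large $n$ we have
$$\binom{d'+\ell-1}{d'}\ge\binom{2d'-1}{d'}\ge\frac{4^{d'}}{4\sqrt{d'}}\ge n.$$
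Apply Theorem 5 in dimension $d'$, where $\Lambda=O(\log^2n)$. ∎

## VI. Conclusion

We showed that the prefactor $2^{d^2}$ in the oracle complexity of [3] can be replaced by an exponentially small one, whose optimal base is $1/\pi$ for deterministic algorithms. We also showed that the rate of [3] persists up to data dimension of order $\log n$ and no further.

Three questions remain. First, we have no sharp closed form for the widths when $M_\bullet$ is comparable to $\ell/d$, or when $\ell<d$. Theorem 7 still applies there, but it does not identify the best constant $a$ in Corollary 6. Second, we count only oracle calls and do not bound the arithmetic cost of finding the projections in Lemma 1. Third, we have not optimized the dependence on the condition number.
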